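\documentclass{article}

\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Positive regression dependence fails for the multivariate $\chi^2$ statistics used in localizing differences in smooth terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The main theorem of Swanson (arXiv:2007.15445) asserts that every multivariate $\chi^2$ distribution of generalized Wishart type is positive regression dependent on subsets (PRDS). The assertion is false, so no proof of it at full strength exists. We show that it holds for two statistics and fails for three or more, whatever the degrees of freedom. It also fails for the sliding-window B-spline statistics for which it was intended, in every degree $d\geq1$. We give a short, self-contained proof of a corrected statement in which the orthants are reversed. This statement contains what the original argument does establish, but we show that it does not by itself imply the Simes inequality. We also give a shorter proof, at full strength, of the paper's other theorem, on covariance decay.
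\end{abstract}

\section{Introduction}

Comparing two fitted curves interval by interval produces many dependent tests. Closed testing turns such tests into simultaneous lower confidence bounds on the true discovery proportion (TDP) of every region \citep{goeman2011}, and the bounds are fast to compute when the local test is that of \citet{simes1986}; see \citet{goeman2019}. The Simes test needs an assumption on dependence, usually the PRDS condition of \citet{by2001}. \citet{swanson} applies this machinery to Wald statistics on overlapping windows of B-spline coefficients. Theorem 2 of that paper supports the application by asserting PRDS for all multivariate $\chi^2$ distributions of generalized Wishart type.

Our aim was a simpler proof of that theorem. We cannot give one, because the theorem is false. Its proof shows that each statistic separately is stochastically increasing in any other, and takes this to be sufficient for the joint condition. With three statistics it is not sufficient.

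For one degree of freedom the obstruction is known. The different behavior of lower and upper orthants of absolute Gaussian vectors goes back to \citet{sidak1967,sidak1971}. Two-sided Gaussian tests that are not PRDS appear in \citet{yekutieli2008} and \citet[Section 7]{zhang2026}, and \citet{dobriban2026} shows that the Benjamini--Hochberg procedure can fail for such tests. One could still hope that the theorem holds for more degrees of freedom, or at least for splines. Our main contribution is to rule out both.

The positive statement that remains is a consequence of the inequalities of \citet{anderson1955} and \citet{prekopa1973}. The argument is that of \citet{sidak1967} for one degree of freedom, and it appears for Gaussian blocks in the proof of Theorem 3.5 of \citet{wei2026}. We write it out from first principles and claim no novelty for it.

Section \ref{sec:methods} states the corrected theorem, the counterexamples and the decay bound. Section \ref{sec:results} draws the consequences for B-splines and for TDP bounds, and Section \ref{sec:discussion} describes what remains open.

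\section{Methods}
\label{sec:methods}

\subsection{Background}

\noindent
{\bf Definition 1.} {\it Let $U=(U_1,\dots,U_m)$ be a centered Gaussian vector with covariance $W$, possibly singular, whose blocks satisfy $U_i\sim N(0,I_{v_i})$. Put $Q_i=\|U_i\|^2$. Then $Q=(Q_1,\dots,Q_m)$ is multivariate $\chi^2$ of generalized Wishart type, written $Q\sim\chi^2(m,v,W)$.}

\medskip
Three conditions must be kept apart. Each is required for every index $i$, and for all thresholds $t_j$ or all increasing Borel sets $D$:
\begin{align}
&P(Q\in D\mid Q_i=r) &&\text{is non-decreasing in } r, \tag{BY}\\
&P(Q_j>t_j \text{ for all } j\neq i\mid Q_i=r) &&\text{is non-decreasing in } r, \tag{U}\\
&P(Q_j<t_j \text{ for all } j\neq i\mid Q_i=r) &&\text{is non-increasing in } r. \tag{L}
\end{align}
Condition (BY) is PRDS in the sense of \citet{by2001}, and it implies the other two. Condition (U) is the definition under which Swanson's Theorem 2 is stated. A counterexample to (U) therefore refutes that theorem under either definition.

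Condition (L) is (U) written for the p-values instead of the statistics, and it is the definition in an earlier arXiv version of Swanson's paper. Passing from statistics to p-values preserves (BY), but it exchanges (U) and (L).

Throughout, $\varphi$ and $\bar\Phi$ are the standard normal density and upper tail probability.

\subsection{Regression dependence of multivariate $\chi^2$ random variables}

\begin{theorem}
\label{thm:true}
Let $Q\sim\chi^2(m,v,W)$. For every $i$ and every convex Borel set $K=-K$, the probability $P(U\in K\mid Q_i=r)$ is non-increasing in $r$. In particular:
\begin{enumerate}
\item[(a)] $Q$ satisfies {\rm (L)};
\item[(b)] each $Q_j$ is stochastically increasing in $Q_i$;
\item[(c)] if $m=2$, then $Q$ satisfies {\rm (BY)}.
\end{enumerate}
\end{theorem}

Increasing $r$ moves the conditional mean of $U$ outward along a ray and leaves the conditional covariance fixed. This can only remove Gaussian mass from a symmetric convex set. Part (b) is what the proof in \citet{swanson} establishes.

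The complement of the event in (U) is a union of convex sets, and for unions the conclusion fails. Let $X,Y$ be independent standard normal variables and take
\[
Q_1=X^2,\qquad Q_2=(Y+X)^2/2,\qquad Q_3=(Y-X)^2/2 .
\]
Given $Q_1=s^2$, we have $2\min(Q_2,Q_3)=(|Y|-s)^2$. Hence, for every $t>0$,
\begin{equation}
P\bigl(Q_2>t^2/2,\ Q_3>t^2/2\mid Q_1=s^2\bigr)=2\bar\Phi(t+s),\qquad 0\leq s\leq t .
\label{eq:example}
\end{equation}
This is strictly decreasing in $s$; for $t=1$ it falls from $0.317$ to $0.046$. Equation (\ref{eq:example}) already disproves Swanson's Theorem 2. It is a singular three-test example, as are those of \citet{yekutieli2008}, but neither singularity nor the single degree of freedom is essential.

\begin{theorem}
\label{thm:false}
For every $m\geq3$ and all positive integers $v_1,\dots,v_m$, there is a positive definite $W$ such that $\chi^2(m,v,W)$ violates {\rm (U)}.
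\end{theorem}

\subsection{Test statistics on knot-defined intervals}

Fix $d\geq1$, and let $x\sim N(0,\Sigma)$ in $\mathbb R^{m+d}$ with $\Sigma$ positive definite. In the application, $d$ is the spline degree and $x$ is the difference between the estimated coefficients of two strata under the null hypothesis. Write $x_{[k]}=(x_k,\dots,x_{k+d})^T$, and let $\Sigma_{[k]}$ be its covariance. The statistics of \citet{swanson} are
\begin{equation}
T_k=x_{[k]}^T\,(\Sigma_{[k]})^{-1}\,x_{[k]},\qquad 1\leq k\leq m .
\label{eq:T}
\end{equation}

\begin{theorem}
\label{thm:window}
Suppose that, for some $k$ with $1<k<m$, the upper right entry of $(\Sigma_{[k]})^{-1}$ is non-zero. Then $(T_{k-1},T_k,T_{k+1})$ violates {\rm (U)}, and hence so does $(T_1,\dots,T_m)$.
\end{theorem}

The proof chooses thresholds so that, given $T_{k-1}=0$, an exceedance by $T_k$ forces one by $T_{k+1}$. Raising $T_{k-1}$ to a small value $r$ adds at most $O(r)$ to the probability of the first exceedance. It also breaks the implication on an event of probability at least a constant times $r^{3/4}$.

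Some hypothesis on $\Sigma$ is needed. If $\Sigma$ is diagonal, scaling up $x_{[k]}$ with the other coordinates fixed cannot decrease any $T_j$, and (BY) holds.

\subsection{Decay of the covariance matrix}

The other theorem of \citet{swanson}, Theorem 4 there, supports the discussion of statistical power. It is correct, and it has a short proof in the following uniform form.

Let $P$ be the $n\times n$ pentadiagonal Toeplitz matrix with bands $(\lambda,\theta,\epsilon,\theta,\lambda)$, where $n\geq3$ and $\lambda\neq0$, except that its first and last diagonal entries are $\epsilon-\lambda$. Let $\pi_1,\pi_2$ be the roots of $s^2-\theta s+\lambda(\epsilon-2\lambda)$. (Swanson prints $\lambda s$ as the middle term, but uses $\theta$ in the formula for the roots.)

\begin{theorem}
\label{thm:decay}
Suppose $\pi_i/(2\lambda)=\cosh\psi_i$ with $0<\psi_1\leq\psi_2$. Then, for all $n,r,t$,
\[
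|(P^{-1})_{rt}|\asymp
\begin{cases}
e^{-\psi_1|t-r|}, & \psi_1<\psi_2,\\
(1+|t-r|)\,e^{-\psi_1|t-r|}, & \psi_1=\psi_2,
\end{cases}
\]
where $\asymp$ means that the ratio lies between positive constants depending only on $\lambda,\theta,\epsilon$.
\end{theorem}

Like Swanson, we factor $P$ and use the classical inverse of a tridiagonal Toeplitz matrix \citep{dow2003}. For distinct roots, the resolvent identity then replaces the approximation and summation of three series. General exponential upper bounds for inverses of band matrices are due to \citet{demko1984}.

\section{Results}
\label{sec:results}

\subsection{B-spline covariances}

Let $f_1,\dots,f_{m+d}$ be the B-splines of degree $d$ on $m$ consecutive open knot intervals $\mathcal R_1,\dots,\mathcal R_m$, with simple interior knots. Thus $f_k,\dots,f_{k+d}$ are positive on $\mathcal R_k$ and the others vanish there. Let $\mu$ be a covariate distribution on the knot range that gives positive mass to every $\mathcal R_k$. Assume that the Gram matrix $G_{jk}=\int f_jf_k\,d\mu$ is invertible.

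\begin{corollary}
\label{cor:spline}
If $d\geq1$, $m\geq3$ and $\Sigma$ is a positive multiple of $G^{-1}$, then every three consecutive statistics in {\rm (\ref{eq:T})} violate {\rm (U)}.
\end{corollary}

With $\mu$ the empirical design distribution, this covers the exact null law for two strata with the same design, Gaussian errors of known variance, no further covariates and no penalty. With $\mu$ a common population distribution, it covers the corresponding large-sample null law when the knots are fixed and the penalty is negligible. A uniform covariate with equally spaced knots is included.

\subsection{Consequences for TDP estimation}

One might try to justify the Simes test by (L), which is always true. That condition alone is not enough.

\begin{proposition}
\label{prop:simes}
For every $0<\alpha\leq1/2$ there are three uniform, pairwise independent p-values such that $P(p_j>a_j\text{ for all }j\neq i\mid p_i)$ is non-decreasing in $p_i$ for all $i$ and all $a_j$, and yet the level $\alpha$ Simes test rejects with probability $\alpha+4\alpha^3/27$.
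\end{proposition}

A valid procedure is available at a constant cost. \citet[Theorem 3.5]{wei2026} proves the following. If $\xi$ is a standard Gaussian vector, $\Pi_1,\dots,\Pi_m$ are non-zero orthogonal projections, and $p_i$ is the upper-tail $\chi^2$ p-value of $\|\Pi_i\xi\|^2$, then
\[
P\bigl(p_{(k)}\leq k\alpha/m\text{ for some }k\bigr)\leq e\alpha,\qquad 0<\alpha<1 .
\]
Every vector in Definition 1 has this form: write $U_i=L_i\xi$ and take $\Pi_i=L_i^TL_i$. The closed-testing bounds are all correct whenever the local test accepts the intersection of the true hypotheses \citep{goeman2011}. So, in the Gaussian model with known covariance, Swanson's algorithm run at level $\alpha/e$ gives simultaneous $1-\alpha$ TDP bounds for any number of knots.

\section{Discussion and Extensions}
\label{sec:discussion}

As a statement about all $W$, Swanson's Theorem 2 holds exactly when $m\leq2$, and restricting it to B-spline statistics does not rescue it. Its lower-orthant counterpart holds without restriction.

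These results remove the stated justification for running the TDP procedure at level $\alpha$. They do not show that the procedure undercovers. The violation in Theorem \ref{thm:window} occurs at small values of the conditioning statistic, and the p-values in Proposition \ref{prop:simes} do not come from a Gaussian model. We have not settled whether the Simes inequality holds at its nominal level for all distributions in Definition 1. \citet{zhang2026} records this as open even when every $v_i=1$, and proves that case for levels below a cutoff depending on $m$.

\section{Supporting Material}

Appendices S1--S4 below contain the proofs of all numbered statements. None uses a lemma of \citet{swanson}.

\clearpage

\begin{center}
\textbf{\large Supplementary Material}
\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Regression dependence on symmetric convex sets}

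The following is a case of Pr\'ekopa's theorem. We include the standard level-set proof \citep[cf.][]{bl1976} so that no step is left to a citation.

\begin{lemma}
\label{lem:lc}
If $F:\mathbb R^k\times\mathbb R\to[0,1]$ is Borel and log-concave, then so is $y\mapsto\int F(y,z)\varphi(z)\,dz$.
\end{lemma}

\begin{proof}
Fix $y_0,y_1$ and $0<\tau<1$. Put $y_\tau=(1-\tau)y_0+\tau y_1$ and $g_u(z)=F(y_u,z)\varphi(z)$ for $u\in\{0,\tau,1\}$. We may assume that $M_0=\sup g_0$ and $M_1=\sup g_1$ are positive. Divide $g_0,g_1,g_\tau$ by $M_0$, $M_1$, $M_0^{1-\tau}M_1^\tau$ respectively, which does not change the inequality to be proved.

For $0<h<1$, the sets $\{g_0>h\}$ and $\{g_1>h\}$ are non-empty bounded intervals, and
\[
\{g_\tau>h\}\supseteq(1-\tau)\{g_0>h\}+\tau\{g_1>h\}.
\]
Taking lengths and integrating over $h$ gives
\[
\int g_\tau\ \geq\ (1-\tau)\int g_0+\tau\int g_1\ \geq\ \Bigl(\int g_0\Bigr)^{1-\tau}\Bigl(\int g_1\Bigr)^{\tau}. \qedhere
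\]
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:true}}]
By Gaussian regression, $U$ has the law of $\sqrt{Q_i}\,B\Theta+L\xi$. Here $B,L$ are fixed matrices, $\Theta=U_i/\|U_i\|$, the vector $\xi$ is standard Gaussian, and $Q_i,\Theta,\xi$ are independent. Thus
\[
P(U\in K\mid Q_i=r)=E\,H(\sqrt r\,B\Theta),\qquad H(y)=P(y+L\xi\in K).
\]
The function $H$ is even. It is log-concave by Lemma \ref{lem:lc}, applied to $\mathbf 1_K(y+L\xi)$ one coordinate of $\xi$ at a time. For $0\leq c\leq1$ the point $cy$ lies between $-y$ and $y$, so $H(cy)\geq H(y)$. This proves the monotonicity.

For (a), take $K=\{u:\|u_j\|^2<t_j\text{ for all }j\neq i\}$. For (b), take $K=\{u:\|u_j\|^2\leq t\}$. For (c), the sections $\{q:(r,q)\in D\}$ of an increasing set are upper sets that grow with $r$, so (b) gives (BY) for $i=1$. The case $i=2$ is symmetric.
\end{proof}

Parts (b) and (c) do not even need the lemma. Rotate block $j$ so that its residual covariance is diagonal. Given $\Theta$ and $Q_i=r$, the statistic $Q_j$ is then a sum of independent terms of the form $(\sqrt r\,b_k+\sigma_k\xi_k)^2$, each stochastically increasing in $r$. This is Swanson's argument without the change of variables between spheres.

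\section{Failure of the upper-orthant condition}

Both proofs below exhibit an upper-orthant event $A$ for which $q(s)=P(A\mid Q_1=s^2)$ satisfies
\begin{equation}
q(s)\to q_0\ \text{ as } s\downarrow0,\qquad q(s)<q_0\ \text{ for all small } s>0 .
\label{eq:dip}
\end{equation}
The averages $P(A\mid Q_1\leq r)$ inherit both properties. Hence there are $0<r_1<r_2$ with
\begin{equation}
P(A\mid Q_1\leq r_1)>P(A\mid Q_1\leq r_2).
\label{eq:strict}
\end{equation}
A non-decreasing function has non-decreasing averages, so (\ref{eq:strict}) excludes (U) for every version of the conditional probability. Statistics that do not appear in $A$ are given the threshold $-1$.

\begin{proof}[{\bf Proof of Theorem \ref{thm:false}}]
Relabel so that $v_1$ is largest. Let $X_1,\dots,X_{v_1},Y$ be independent standard normal variables, and put
\[
U_1=(X_1,\dots,X_{v_1}),\quad
U_2=\Bigl(\frac{Y+X_1}{\sqrt2},X_2,\dots,X_{v_2}\Bigr),\quad
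U_3=\Bigl(\frac{Y-X_1}{\sqrt2},X_2,\dots,X_{v_3}\Bigr).
\]
Take any further blocks to be independent, and let $A=\{Q_2>1/2,\ Q_3>1/2\}$. Given $U_1=s\Theta$ with $\|\Theta\|=1$,
\[
0\leq 2\min(Q_2,Q_3)-(|Y|-s|\Theta_1|)^2\leq2s^2 .
\]
For $s\leq1/2$ we have $s<\sqrt{1-2s^2}$, and therefore
\[
2E\,\bar\Phi\bigl(1+s|\Theta_1|\bigr)\leq q(s)\leq 2E\,\bar\Phi\bigl(\sqrt{1-2s^2}+s|\Theta_1|\bigr),
\]
where $\Theta$ is uniform on the unit sphere. Both sides equal $2\bar\Phi(1)-2s\,\varphi(1)E|\Theta_1|+O(s^2)$. This gives (\ref{eq:dip}), and so (\ref{eq:strict}).

Now replace the covariance $W$ by $(1-\eta)W+\eta I$ with $0<\eta<1$. The new matrix is positive definite and has the same diagonal blocks. As $\eta\downarrow0$, the law of $Q$ converges weakly to the original one, whose marginals have no atoms. Both sides of (\ref{eq:strict}) therefore converge, and the inequality persists for small $\eta>0$.
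\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:window}}]
Shift indices so that $k=2$. Each $T_j$ is the sum of squares of any basis of $\operatorname{span}(x_j,\dots,x_{j+d})$ that is orthonormal for the covariance inner product. We choose these bases as follows.

Let $w$ be an orthonormal basis of $\operatorname{span}(x_3,\dots,x_{d+1})$, empty if $d=1$. Write the standardized residuals of $x_2$ and $x_{d+2}$ after regression on $w$ as $X$ and $\rho X+\sigma Y$, where $X,Y$ are orthonormal and $\sigma=\sqrt{1-\rho^2}>0$. The partial correlation $\rho$ is a non-zero multiple of the upper right entry of $(\Sigma_{[2]})^{-1}$. Changing the sign of $x_2$ if necessary, we may thus assume $\rho>0$. Let $Y'$ be the standardized residual of $x_{d+3}$ after regression on $x_3,\dots,x_{d+2}$. Finally, extend $(w,X)$ to an orthonormal basis $U_1$ of $\operatorname{span}(x_1,\dots,x_{d+1})$. Then
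\begin{align*}
T_1&=\|U_1\|^2\geq\|w\|^2+X^2,\\
T_2&=\|w\|^2+X^2+Y^2,\\
T_3&=\|w\|^2+(\rho X+\sigma Y)^2+(Y')^2 .
\end{align*}
Given $U_1=u$, the pair $(Y,Y')$ is Gaussian with mean linear in $u$ and a fixed covariance. That covariance is non-singular, because $x_1,\dots,x_{d+3}$ are linearly independent. Let $\tau^2$ be the conditional variance of $Y$. We verify (\ref{eq:dip}) for $Q_1=T_1$ and
\[
A=\{T_2>1,\ T_3>\sigma^2\}.
\]
Condition on $U_1=s\Theta$ with $\|\Theta\|=1$. All constants below are independent of $s$ and $\Theta$.

{\it The limit.} At $s=0$, the inequality $Y^2>1$ implies $\sigma^2Y^2+(Y')^2>\sigma^2$, so $A$ reduces to $\{|Y|>1\}$. The boundaries have probability zero. By dominated convergence, $q(s)\to q_0=2\bar\Phi(1/\tau)$.

{\it The gain.} The event $T_2>1$ implies $|Y|>\sqrt{1-s^2}$. If $b=O(s)$ is the conditional mean of $Y$, then
\[
P(T_2>1\mid U_1=s\Theta)\leq
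\bar\Phi\Bigl(\frac{\sqrt{1-s^2}-b}{\tau}\Bigr)+\bar\Phi\Bigl(\frac{\sqrt{1-s^2}+b}{\tau}\Bigr)
=q_0+O(s^2),
\]
since the terms linear in $b$ cancel.

{\it The loss.} Suppose $X\leq-s/2$. This is a condition on $\Theta$ alone, and it has positive probability. Put $\delta=\rho s/(4\sigma)$ and consider the rectangle
\[
1<Y<1+\delta,\qquad |Y'|<\sigma\sqrt\delta .
\]
On this rectangle $T_2>1$. For small $s$ we also have $0<\rho X+\sigma Y\leq\sigma(1-\delta)$, and hence
\[
T_3\leq s^2+\sigma^2(1-\delta)^2+\sigma^2\delta=\sigma^2-\sigma^2\delta+O(s^2)<\sigma^2 .
\]
So the rectangle lies in $\{T_2>1\}\setminus A$. Its area is $2\sigma\delta^{3/2}$, and the conditional density of $(Y,Y')$ on it is bounded below by a positive constant.

Averaging over $\Theta$ gives $q(s)\leq q_0+O(s^2)-c\,s^{3/2}$ for some $c>0$. This is less than $q_0$ for all small $s>0$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:spline}}]
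Rescale so that $\Sigma=G^{-1}$. The supports of the B-splines give $G_{jl}=0$ for $|j-l|>d$, and $G_{k,k+d}>0$. For $1<k<m$, let $I=\{k,\dots,k+d\}$, and let $L$ and $R$ be the sets of indices to the left and right of $I$. Since $G_{LR}=0$, the Schur complement formula reads
\[
(\Sigma_{[k]})^{-1}=G_{II}-G_{IL}G_{LL}^{-1}G_{LI}-G_{IR}G_{RR}^{-1}G_{RI}.
\]
The last column of $G_{LI}$ and the first row of $G_{IR}$ vanish. The upper right entry of $(\Sigma_{[k]})^{-1}$ is therefore $G_{k,k+d}>0$, and Theorem \ref{thm:window} applies.
\end{proof}

\section{Orthant dependence and the Simes test}

\begin{proof}[{\bf Proof of Proposition \ref{prop:simes}}]
Let $g$ equal $-1$ on $[0,2\alpha/3]$, $0$ on $(2\alpha/3,\alpha]$, and $2\alpha/\{3(1-\alpha)\}$ on $(\alpha,1]$. Then $g$ is non-decreasing, $|g|\leq1$ and $\int_0^1g=0$. Give $(p_1,p_2,p_3)$ the density $1+g(p_1)g(p_2)g(p_3)$ on $[0,1]^3$. The coordinates are exchangeable, uniform and pairwise independent. For $a,b\in[0,1]$,
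\[
P(p_2>a,\ p_3>b\mid p_1)=(1-a)(1-b)+g(p_1)\int_a^1g\int_b^1g .
\]
Both integrals are non-negative, so this is non-decreasing in $p_1$.

The Simes test accepts when $p_{(k)}>k\alpha/3$ for $k=1,2,3$. This region has volume $1-\alpha$, because the test has exact size $\alpha$ for independent uniform p-values \citep{simes1986}. Within it, $g(p_1)g(p_2)g(p_3)$ is non-zero in two cases: all three p-values exceed $\alpha$, or two do and the third lies in $(\alpha/3,2\alpha/3]$. The acceptance probability is thus
\[
1-\alpha+\Bigl(\frac{2\alpha}3\Bigr)^3-3\cdot\frac\alpha3\Bigl(\frac{2\alpha}3\Bigr)^2
=1-\alpha-\frac{4\alpha^3}{27}. \qedhere
\]
\end{proof}

\section{Inverting the pentadiagonal matrix}

\begin{proof}[{\bf Proof of Theorem \ref{thm:decay}}]
Let $J$ have ones on the two diagonals next to the main one and zeros elsewhere. Put $a_i=\pi_i/\lambda=2\cosh\psi_i$. The diagonal of $J^2$ is $(1,2,\dots,2,1)$, so
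\[
P=\lambda J^2+\theta J+(\epsilon-2\lambda)I=\lambda(a_1I+J)(a_2I+J).
\]
Since $\|J\|\leq2<a_i$, the matrix $R_i=(a_iI-J)^{-1}=\sum_{k\geq0}a_i^{-k-1}J^k$ satisfies $R_i\geq I/a_i$ entrywise. Conjugation by $\operatorname{diag}((-1)^k)$ sends $J$ to $-J$. Hence $|\lambda(P^{-1})_{rt}|=(R_1R_2)_{rt}$.

The symmetric matrix $R_1$ has entries
\[
(R_1)_{rt}=\frac{\sinh(r\psi_1)\,\sinh((n+1-t)\psi_1)}{\sinh\psi_1\,\sinh((n+1)\psi_1)}\asymp e^{-\psi_1(t-r)},\qquad r\leq t .
\]
The formula is checked by multiplying by $a_1I-J$. The estimate follows from $\sinh(j\psi_1)\asymp e^{j\psi_1}$ for $j\geq1$.

If $a_1<a_2$, the resolvent identity gives, entrywise,
\[
\frac{R_1}{a_2}\ \leq\ R_1R_2=\frac{R_1-R_2}{a_2-a_1}\ \leq\ \frac{R_1}{a_2-a_1},
\]
which proves the first case.

If $a_1=a_2$ and $r\leq t$, then $(R_1^2)_{rt}\asymp\sum_{k=1}^ne^{-\psi_1(|r-k|+|k-t|)}$. The terms with $r\leq k\leq t$ contribute $(1+t-r)e^{-\psi_1(t-r)}$. The others contribute at most $2e^{-\psi_1(t-r)}/(e^{2\psi_1}-1)$, which proves the second case.
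\end{proof}

\end{document}
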